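# One Shift Suffices for Transformers to Run Newton's Method for In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can solve linear regression in-context, and trained models converge across layers at the rate of a second-order method. Fu, Chen, Jia and Sharan supported this observation by proving that $k+8$ layers of width $\mathcal O(d)$ can compute $k$ steps of *Iterative Newton's Method*. Their proof relies on a library of operators for moving, multiplying and subtracting hidden states. In this paper, we prove their theorem without that library or any other cited result. One attention head shifts each covariate onto its label, and every later layer adds a single product of three matrices. The construction is exact, reads the ordinary interleaved prompt, uses no MLPs, and has $k+3$ layers of width $3d+4$. With one more layer, a single head per layer suffices.

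## 1 Introduction

Transformers (Vaswani et al., 2017) can learn a task from examples in their prompt, an ability called *in-context learning* (Brown et al., 2020). Since the work of Garg et al. (2022), linear regression has been the standard setting in which to ask what algorithm they use.

Early accounts pointed to gradient descent (Akyürek et al., 2023; von Oswald et al., 2023). Fu et al. (2024) found that trained Transformers converge much faster, at a rate matching Iterative Newton. Their main theorem shows that the architecture can represent this method with one layer per iteration. Much of its proof concerns getting data into and out of the iteration. This takes six calls to operators constructed by Akyürek et al. (2023), together with a summation lemma. Each iteration also uses an MLP and the symmetry of the iterates.

This paper shows that none of these ingredients is needed. Let $Z=[x_1,\,y_1e,\,\dots,\,x_n,\,y_ne,\,x_{\rm test}]$ be the prompt, where $e$ is the unit vector used to pad the labels. Our entire network is the following program, with one layer per assignment:

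$$
\begin{aligned}
A&\leftarrow[\,0,\,x_1,\,0,\,x_2,\,\dots,\,0,\,x_n,\,0\,],\\
U&\leftarrow \alpha\,AA^\top A,\\
U&\leftarrow U-2^{j-1}\,UA^\top U\qquad(j=0,\dots,k-1),\\
o&\leftarrow 2^k\,(e^\top Z)\,U^\top Z.
\end{aligned}
$$

The first line does all the routing. It places each $x_i$ next to $y_i$. It also excludes the test point from the data, because that point has no label token to move to. Each remaining line has the form value × key$^\top$ × query, which is what attention computes. The last entry of the row $o$ is the Newton prediction.

We verify the program in §4. Appendix A gives two refinements that the main proof does not need: one head per layer, and weights that do not depend on the number of examples.

## 2 Related Work

**Do Transformers implement Iterative Newton?** Giannou et al. (2023) implemented a Newton step with 13 looped layers. Fu et al. (2024, Theorem 5.1) reduced this to one layer, and theirs is the closest construction to ours. We keep their central idea, which is to store an iterate $M$ through the vectors $Mx_i$ and let attention form $MSM$. We replace the routing and the readout, and remove the MLP and the symmetry argument from the iteration.

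Giannou et al. (2024) give a construction with $k+3$ layers, two linear attention heads per layer, and width $4d+3$. It starts from a specially prepared input, which contains three padded copies of the $d\times d$ identity, labels already aligned with covariates, and the test point spread across $d$ tokens. We reach the same depth from the ordinary prompt, for every $n\ge1$, with the equivalent of one linear head.

**Other second-order constructions.** Vladymyrov et al. (2024) and Lutz et al. (2025) prove second-order convergence for the GD$^{++}$ update of von Oswald et al. (2023). That update is also simple to implement, but its iterates differ from those in the theorem of Fu et al. These works assume paired examples and an attention mask that hides the test token.

**Building blocks for Transformer constructions.** The individual devices in our proof are known. A layer that merges neighboring tokens appears in von Oswald et al. (2023), as does a prediction formed as an attention-weighted sum of labels. Guo et al. (2024) copy covariates to label tokens using ReLU attention and polynomial positional features. Obtaining linear attention from two ReLU heads is standard (Bai et al., 2023; Fu et al., 2024). Our contribution is an arrangement in which these devices are the whole proof.

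## 3 Problem Setup

We are given examples $\{x_i,y_i\}_{i=1}^n$ with $x_i\in\mathbb R^d$ and $y_i\in\mathbb R$, and a test point $x_{\rm test}\in\mathbb R^d$. Let $X=[x_1,\dots,x_n]^\top$, $y=(y_1,\dots,y_n)^\top$ and $S=X^\top X$. We assume nothing about the distribution, magnitude or rank of the data.

### 3.1 Iterative Newton's Method

For a constant $\alpha>0$, the method (Schulz, 1933) is

$$
M_0=\alpha S,\qquad M_{j+1}=2M_j-M_jSM_j,\qquad \hat w_j^{\rm Newton}=M_jX^\top y. \tag{1}
$$

If $\alpha\|S\|_2^2<2$, then $M_j$ converges to the pseudo-inverse of $S$ (Ben-Israel and Cohen, 1966). We do not use this fact, since we reproduce (1) exactly for every $\alpha$.

### 3.2 Solving Linear Regression with Transformers

The prompt has $N=2n+1$ tokens in $\mathbb R^d$:

$$
Z=[z_1,\dots,z_N]=[\,x_1,\ y_1e,\ \dots,\ x_n,\ y_ne,\ x_{\rm test}\,],
$$

where $e$ is a standard basis vector. If labels are instead given a coordinate of their own, the linear embedding $(x,y)\mapsto x+ye$ reduces that format to this one.

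We use full attention with normalized ReLU activation, the setting in which Fu et al. prove their theorem.

**Definition 3.1 (Attention Layer).** An attention layer with heads $(Q_m,K_m,V_m)$, each a triple of $D\times D$ matrices, maps $H=[h_1,\dots,h_N]\in\mathbb R^{D\times N}$ to

$$
\mathrm{Attn}(H)=H+\frac1N\sum_m V_mH\;\mathrm{ReLU}\big((K_mH)^\top Q_mH\big),
$$

where ReLU acts entrywise. Thus token $t$ receives the *value* $V_mh_s$ of token $s$, weighted by $1/N$ times the ReLU of the *score* $\langle Q_mh_t,K_mh_s\rangle$.

Normalizing by $1/n$ instead only rescales the value matrices.

**Definition 3.2 (Transformer).** A Transformer of hidden dimension $D$ embeds each token linearly in $\mathbb R^D$ and adds a positional vector that depends only on the index $t$. Each layer applies attention and then a tokenwise MLP with a skip connection. The prediction is an affine function of the final hidden state of token $N$.

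An MLP with zero weights leaves the hidden states unchanged. Positional information is needed to tell which label belongs to which covariate. In the proof of Fu et al., it enters through the operator that moves data between specified positions.

## 4 Theoretical Justification

Multiplying (1) on the right by $X^\top$ shows that $W_j=M_jX^\top$ satisfies

$$
W_0=\alpha X^\top XX^\top,\qquad W_{j+1}=2W_j-W_jXW_j,\qquad x_{\rm test}^\top\hat w_k^{\rm Newton}=x_{\rm test}^\top W_k\,y.
$$

The recurrence is the classical iteration for the pseudo-inverse of a rectangular matrix (Ben-Israel and Cohen, 1966). In this form, the initialization, the update and the prediction each involve one product of three matrices. Storing $2^{-j}W_j$ turns the coefficient $2$ into $1$, which the skip connection supplies.

**Theorem 4.1.** *Let $n,d\ge1$, $k\ge0$ and $\alpha>0$. There is a Transformer whose prediction equals $x_{\rm test}^\top\hat w_k^{\rm Newton}$ for all examples $\{x_i,y_i\}_{i=1}^n$ and all test points. It has $k+3$ layers, hidden dimension $3d+4$, at most two heads per layer, and zero MLP weights.*

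*Two layers initialize, each of the next $k$ layers performs one Newton iteration, and one layer forms the prediction. Precisely, for $0\le j\le k$, token $2i$ holds $2^{-j}M_jx_i$ after layer $j+2$.*

This contains Theorem 5.1 of Fu et al., which allows width $\mathcal O(d)$, three initial layers and five final layers. Inserting layers with zero weights gives exactly their count of $k+8$. As in their construction, $\alpha$ and the prompt length appear in the weights. Proposition A.2 removes the dependence on the length.

### 4.1 Helper Result

**Lemma 4.2.** *Let $B$, $C$ and $F$ be obtained from $H$ by left multiplication with fixed matrices, where $C$ and $F$ have the same number of rows, at most $D$. A two-head attention layer can add $BC^\top F$ to any block of rows of $H$ with the height of $B$, leaving the other rows unchanged.*

*Proof.* Choose $K$ and $Q$ so that $KH$ and $QH$ are $C$ and $F$ padded with zero rows. Choose $V$ so that $VH$ equals $B$ in the target block and zero elsewhere. The heads $(Q,K,NV)$ and $(-Q,K,-NV)$ together add

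$$
VH\big[\mathrm{ReLU}(C^\top F)-\mathrm{ReLU}(-C^\top F)\big]=VH\,C^\top F.\qquad\blacksquare
$$

### 4.2 Proof of Theorem 4.1

Number the tokens $2,3,5,6,8,9,\dots$, leaving a gap after each example. That is, give token $t$ the number $\tau_t=\lceil 3t/2\rceil$. The hidden state consists of five blocks of rows,

$$
H=[\,Z;\ A;\ U;\ o;\ P\,],
$$

of heights $d,d,d,1,3$. The embedding puts the prompt in $Z$, puts $p_t=(1,\tau_t,\tau_t^2)^\top$ in column $t$ of $P$, and sets $A$, $U$ and $o$ to zero.

**One head shifts the covariates onto their labels.** Write $\delta=\tau_t-\tau_s$. The score

$$
\delta(2-\delta)=\big\langle(2\tau_t-\tau_t^2,\ 2\tau_t-2,\ -1),\ (1,\tau_s,\tau_s^2)\big\rangle
$$

has a query linear in $p_t$ and a key linear in $p_s$. Since $\delta$ is an integer, the ReLU of this score is $1$ if $\delta=1$ and $0$ otherwise. Moreover, $\delta=1$ exactly when $(s,t)=(2i-1,2i)$ for some $i\le n$. Layer 1 uses this score and writes the value $Nz_s$ into block $A$. The result is $A=[0,x_1,\dots,0,x_n,0]$, so

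$$
AA^\top=S,\qquad AZ^\top e=X^\top y. \tag{2}
$$

Every remaining layer is one application of Lemma 4.2.

**One product initializes.** Layer 2 adds $\alpha AA^\top A$ to $U$. By (2), this gives $U=M_0A$.

**One product performs a Newton iteration.** Suppose that $U=2^{-j}M_jA$ after layer $j+2$, where $0\le j<k$. Layer $j+3$ adds $-2^{j-1}UA^\top U$ to $U$. By (2) and (1), the block becomes

$$
2^{-j}M_jA-2^{-j-1}M_j(AA^\top)M_jA=2^{-(j+1)}M_{j+1}A.
$$

**One product predicts.** Now $U=2^{-k}M_kA$. Layer $k+3$ adds $2^k(e^\top Z)U^\top Z$ to $o$. By (2),

$$
o=(M_kAZ^\top e)^\top Z=(\hat w_k^{\rm Newton})^\top Z.
$$

The readout returns the last entry of this row, which is $x_{\rm test}^\top\hat w_k^{\rm Newton}$. $\blacksquare$

**Remark 4.3.** The powers of two serve only to avoid MLPs. If one prefers identical Newton layers that store $M_jA$ itself, each layer can add $-\frac12UA^\top U$ and then double $U$ with its MLP, as Fu et al. do. The factor $2^k$ in the last layer is then dropped.

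## 5 Conclusion and Discussion

We proved that Transformers implement Iterative Newton using one positional shift and the identity $\mathrm{ReLU}(r)-\mathrm{ReLU}(-r)=r$. Two choices account for most of the simplification. The examples are paired before the iteration starts, so no further routing is needed. The prediction is then formed directly as $\sum_i y_i\langle M_kx_i,x_{\rm test}\rangle$, so the weight vector never has to be assembled and moved to the test token.

Like the original theorem, ours concerns what a Transformer can represent, and it does not show that training finds these weights. Both proofs use full ReLU attention for the Newton steps. Our shift is already causal, but we do not know whether the iteration can be made causal and remain exact at the same depth and width.

## Appendix A: Additional Results for Section 4

Each refinement below adds one initial layer, so each stays within the three initial layers allowed by Fu et al. We keep the notation of §4.2 and write $z_t,a_t,u_t$ for the current columns of $Z,A,U$.

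### A.1 One Head per Layer Suffices

Fu et al. also observe second-order behavior in single-head models, while their construction uses two heads. The second head only supplies the negative part of a score. Since each example occupies two tokens, the second token can supply it instead.

**Proposition A.1.** *The prediction in Theorem 4.1 can be computed with one head per layer, $k+4$ layers, hidden dimension $3d+6$, and zero MLP weights.*

*Proof.* Append $\tau_t^3$ and $\tau_t^4$ to $p_t$. The score $\delta^2(2-\delta^2)$ is then bilinear in $p_t$ and $p_s$. Its ReLU is $1$ when $\{s,t\}=\{2i-1,2i\}$ for some $i\le n$, and $0$ otherwise.

After the shift, insert a layer with this score that writes the value $-N(z_s,a_s)$ into blocks $(Z,A)$. Each token subtracts its partner, and the test token has none. Hence

$$
(z_{2i},a_{2i})=(y_ie-x_i,\ x_i)=-(z_{2i-1},a_{2i-1}),\qquad (z_N,a_N)=(x_{\rm test},0).
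$$

Suppose that keys $c_s$ and values $b_s$ both change sign within each pair, and that $c_N=0$. Then, for every query $f$,

$$
\sum_{s=1}^N\mathrm{ReLU}(\langle f,c_s\rangle)\,b_s=\sum_{i=1}^n\langle f,c_{2i}\rangle\,b_{2i}. \tag{3}
$$

In each remaining layer, keep only the first head of Lemma 4.2.

- For the initialization, take $(B,C,F)=(\alpha A,A,A)$. By (3), $u_t=\alpha\sum_i\langle a_t,x_i\rangle x_i=M_0a_t$ for every $t$.
- For a Newton step, suppose that $U=2^{-j}M_jA$ and take $(B,C,F)=(-2^{j-1}U,A,U)$. The block $U$ inherits the sign pattern of $A$, so (3) applies. The layer adds $-\frac12M_jSu_t$ to $u_t$, giving $U=2^{-(j+1)}M_{j+1}A$.
- For the prediction, take $(B,C,F)=(2^ke^\top(Z+A),U,Z)$. Here $b_{2i}=2^ky_i=-b_{2i-1}$ and $u_N=0$. By (3), the last entry of $o$ is $\sum_i\langle x_{\rm test},M_kx_i\rangle y_i=x_{\rm test}^\top\hat w_k^{\rm Newton}$. $\blacksquare$

### A.2 One Set of Weights Serves Every Prompt Length

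In §4.2, the weights depend on $n$ only through the factor $N$ that cancels the normalization. The network can achieve the same effect by scaling the examples by $\sqrt N$.

**Proposition A.2.** *Let $d\ge1$, $k\ge0$ and $\alpha>0$. A single Transformer predicts $x_{\rm test}^\top\hat w_k^{\rm Newton}$ on every prompt with any number $n\ge1$ of examples. It has $k+4$ layers, at most three heads per layer, hidden dimension $3d+9$, and zero MLP weights.*

*Proof.* Add the positional feature $g_s=s^{5/2}-(s-1)^{5/2}$ and four rows that are initially zero. By telescoping, $\frac1N\sum_{s=1}^Ng_s=N^{3/2}$.

The first layer has three heads, with the positive scores $1,\tau_t,\tau_t^2$ and the common value $g_s$. Each writes to its own new row, so token $t$ receives $N^{3/2}p_t$.

The second layer takes its queries from this scaled copy. One head has score $N^{3/2}\delta(2-\delta)$ and writes the value $z_s$ into $A$. The other has score $N^{3/2}(1-\delta^2)$, which is positive only for $s=t$, and writes the value $e^\top z_s$ into the fourth new row $b$. Therefore $A=\sqrt N\,[0,x_1,\dots,0,x_n,0]$ and $b=\sqrt N\,e^\top Z$, so

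$$
\tfrac1N AA^\top=S,\qquad \tfrac1N Ab^\top=X^\top y. \tag{4}
$$

Without the factor $N$ in its value matrices, the layer of Lemma 4.2 adds $\frac1NBC^\top F$. By (4), adding $\frac\alpha NAA^\top A$ gives $U=M_0A$. Adding $-\frac{2^{j-1}}NUA^\top U$ takes $U=2^{-j}M_jA$ to $2^{-(j+1)}M_{j+1}A$. Finally, adding $\frac{2^k}N\,bU^\top Z$ gives $o=(\hat w_k^{\rm Newton})^\top Z$. No weight or positional vector depends on $n$. $\blacksquare$

If attention is normalized by $1/n$, take $g_s=\lfloor s/2\rfloor^{5/2}-\lfloor(s-1)/2\rfloor^{5/2}$ and replace $N$ by $n$ in every scalar factor.
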